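# Annealed Feature Partitioning Is a Power Method: Exact Recovery from a Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional data often contain several groups of features, each governed by its own latent variables. Peterfreund, Lindenbaum, Kluger and Landa separate such groups by alternating minimization with an entropy penalty that is gradually removed. We ask what the penalized iterations compute. Near the uniform weights they are a power method, and their large-sample matrix is a modularity matrix built from the tangent spaces of the data. This leads to a recovery guarantee for the algorithm itself. Consider their random-projection model with any number of arbitrary compact manifolds, and let the numbers of samples and features grow. From a random start, $L$ penalized steps and two unpenalized steps split the features exactly along group boundaries, with failure probability exponentially small in $L$. When the groups share a latent manifold, a null set of group proportions is excluded. Repeated splitting recovers all the groups and their number. We also treat nonlinear features, and give data on which the penalized steps change the success probability from nearly zero to nearly one.

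## 1 Introduction

A single embedding can hide the structure of data that are driven by several latent processes. Peterfreund et al. (2025) address this by partitioning the features and building one t-SNE affinity graph per part, so that each feature is smooth on its own graph. Their analysis derives the limit of a modified objective and identifies its minimizers for two groups. It does not say whether their algorithm finds those minimizers.

The algorithm has a curious property. It starts from random weights and first applies a strong entropy penalty, which pulls the weights towards the uniform partition. That partition carries no information about the groups. Yet in their Figure 6 the penalized run succeeds and the unpenalized run fails. What is gained by moving towards an uninformative point?

We show that the information lies in the *direction* of the remaining deviation from uniformity. The penalized steps align this direction with a leading eigenvector of a modularity matrix (Propositions 1 and 2). Its signs are accurate enough for the unpenalized steps to finish exactly (Theorems 1 and 2). The main work is to prove this sign property for curved manifolds of unequal dimensions, with unequal group sizes and a shared latent variable.

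Several ingredients have precedents. Deterministic annealing for $k$-means first splits along a principal axis (Rose et al., 1990), and randomly initialized EM initially resembles a power method (Wu & Zhou, 2021). Splitting by the leading modularity eigenvector is due to Newman (2006), and Fasino & Tudisco (2014) study that vector with Perron–Frobenius theory. Costeira & Kanade (1998) group vectors using the entries of a projection matrix. Our large-sample limit uses the local Poisson approximation method (Penrose & Yukich, 2013). It holds at fixed perplexity, whereas the bandwidth asymptotics of Murray & Pickarski (2024) need a growing perplexity.

The closest algorithmic guarantees concern other methods. Wang et al. (2022) prove finite-sample exact recovery for $K$-subspaces, using a spectral initialization and a normalized subspace affinity of at most $1/2$. Chen et al. (2026) group features by their cluster structure and show that the oracle solution is a local optimum. Our guarantee is asymptotic, but it starts from random weights and allows a shared manifold of any dimension. To our knowledge it is the first recovery guarantee for the iteration of Peterfreund et al.

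## 2 The Algorithm

Let $y_1,\dots,y_N\in\mathbb R^D$, and let $\Delta_{ij}\in\mathbb R^D$ have entries $((y_i)_d-(y_j)_d)^2$. Fix a perplexity $\alpha\in(1,N-1)$. For $\omega\in\mathbb R^D$ define

$$\Phi_N(\omega)=\min_W\frac1N\sum_{i,j}W_{ij}\langle\omega,\Delta_{ij}\rangle,\qquad S^N(\omega)=\frac1N\sum_{i,j}W_{ij}(\omega)\Delta_{ij}.$$

The minimum is over row-stochastic matrices with zero diagonal and row entropies at least $\log\alpha$, and $W(\omega)$ is a minimizer. If the weighted distances from each point are distinct, it is the t-SNE matrix $W_{ij}\propto\exp(-\langle\omega,\Delta_{ij}\rangle/\epsilon_i)$ with row entropies exactly $\log\alpha$ (Peterfreund et al., Lemma 3). Otherwise we take any measurable choice that depends only on the weighted distances up to scale.

The vector $S^N(\omega)$ lists the Laplacian scores of the features. It is a supergradient of the concave function $\Phi_N$.

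We write the weights of the two parts as $(\mathbf 1\pm u)/2$ and put

$$b_N(u)=\tfrac12\left(S^N(\mathbf 1-u)-S^N(\mathbf 1+u)\right),\qquad \delta_{init}=\frac{\Phi_N(\mathbf 1)}{D\log2}.$$

**Algorithm 1** Annealed two-way split

```
Input: data, perplexity α, temperatures θ_1, ..., θ_L > 0
Init u_d = (U_d − U'_d)/(U_d + U'_d), with U_d, U'_d i.i.d. Uniform[0,1]
for l = 1, ..., L:   u ← tanh( b_N(u) / (θ_l · δ_init) )     (soft step)
twice:               u ← sign( b_N(u) ), with sign(0) = 1    (hard step)
Return A⁺ = {d : u_d = 1} and A⁻ = {d : u_d = −1}
```

**Note:** The initialization, the updates and $\delta_{init}$ are Eqs. 19, 23 and 26 of Peterfreund et al. for two parts. Our one change is to fix the number of steps in advance. Their halving schedule with inner loops of fixed length is a special case.

## 3 Algorithmic details

This section identifies the linear map applied by the soft steps. The proofs are in Appendix A.1.

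**Proposition 1.** *Suppose the distances from each data point to the others are distinct. Let $\Gamma_i$ be the covariance of $\Delta_{ij}$ when $j$ is drawn from row $i$ of $W(\mathbf 1)$. Then $b_N(u)=C_Nu+O(\|u\|^3)$, where*

$$C_N=\frac1N\sum_{i=1}^N\frac1{\epsilon_i}\left(\Gamma_i-\frac{\Gamma_i\mathbf 1\mathbf 1^T\Gamma_i}{\mathbf 1^T\Gamma_i\mathbf 1}\right)\succeq0 .$$

To first order, a soft step with $\delta=\theta\delta_{init}$ is therefore $u\mapsto C_Nu/\delta$. The uniform partition loses stability at $\delta=\lambda_{\max}(C_N)$. The direction of $u$ follows the same power iteration on both sides of this threshold.

**Data setup.** Let $K\ge2$. Let $\mathcal M_j\subset\mathbb R^{n_j}$, $j=0,\dots,K$, be compact connected smooth submanifolds without boundary, of dimensions $m_j$, with continuous positive densities. The private manifolds $\mathcal M_1,\dots,\mathcal M_K$ have $m_s\ge1$. The manifold $\mathcal M_0$ is shared, and $m_0=0$ means that it is absent.

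Let $\mathcal M$ be the product manifold, $f$ the product density, and $m=\sum_jm_j$. We observe $y_i=y(x_i)$, where the $x_i$ are i.i.d. from $f$ and $y:\mathcal M\to\mathbb R^D$ is a smooth embedding. Let $\nu$ be the product probability measure with density proportional to $f^{1-2/m}$.

Call $\omega$ *admissible* if $\sum_d\omega_d(y_d(x)-y_d(x'))^2\ge c\|x-x'\|^2$ on $\mathcal M\times\mathcal M$ for some $c>0$. The admissible weights form an open convex cone containing all positive vectors.

**Proposition 2.** *Let $G_\omega(x)=\sum_d\omega_d\nabla y_d\nabla y_d^T$, acting on the tangent space at $x$, and let*

$$\Phi(\omega)=m\,\mathbb E_\nu\det(G_\omega)^{1/m}.$$

*For fixed $\alpha$ there is $\kappa>0$ such that $\kappa N^{2/m}\Phi_N\to\Phi$ and $\kappa N^{2/m}S^N\to\nabla\Phi$ in probability, uniformly on compact sets of admissible weights. Moreover, $C=-\nabla^2\Phi(\mathbf 1)$ satisfies*

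$$C_{de}=\mathbb E_\nu\left[\det(G_{\mathbf 1})^{1/m}\left(P_{de}^2-\frac{P_{dd}P_{ee}}m\right)\right],\tag{1}$$

*where $P(x)$ is the orthogonal projection of $\mathbb R^D$ onto the tangent space of $y(\mathcal M)$ at $y(x)$.*

Consider the graph on the features with edge weights $P_{de}^2$. Its degrees are $P_{dd}$, and they sum to $m$. The bracket in Eq. 1 is thus exactly Newman's modularity matrix of this graph.

For example, take two independent uniform unit circles, as in Figure 6 of Peterfreund et al. The leading eigenvector of $C$ is $(1,1,-1,-1)$, with eigenvalue $1/2$, and $\delta_{init}\approx0.72$ in the same units. The first temperature shrinks $u$ while turning it towards the true split. The first halving then crosses the threshold.

## 4 Recovery analysis

The features fall into $K$ groups, where group $s$ depends on $(x^{(0)},x^{(s)})$. A split is *clean* if both parts are nonempty unions of groups. Algorithm 1 *succeeds* if it returns a clean split that further hard steps leave unchanged.

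We begin with the random-projection model of Peterfreund et al. Group $s$ has $D_s$ features, with $D_s/D\to\beta_s>0$. Each feature is the inner product of $(x^{(0)},x^{(s)})$ with an independent $\mathcal N(0,I/D_s)$ vector.

**Theorem 1.** *Fix the manifolds and densities in the random-projection model. If $m_0=0$, let $\beta$ be arbitrary. If $m_0\ge1$, exclude a Lebesgue-null set of $\beta$, which has at most one point when $K=2$. There are $c<\infty$ and $q<1$ such that, for every $\alpha>1$, every $L$ and all $\theta_1,\dots,\theta_L>0$,*

$$\liminf_{D\to\infty}\ \liminf_{N\to\infty}\ \Pr(\text{Algorithm 1 succeeds})\ \ge\ 1-cq^L .$$

The number of steps needed does not grow with $N$ or $D$, and the bound does not depend on the temperatures. With a shared manifold, the first hard step does cut some groups. The key fact is that it keeps at least one group whole. One of the two graphs then has a lower intrinsic dimension, and in the second hard step it attracts every feature of the groups that were cut.

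The next result allows fixed, nonlinear features.

**Theorem 2.** *Let $m_0=0$. Suppose the features of group $s$ are nonconstant smooth functions of $x^{(s)}$ that together embed $\mathcal M_s$. Assume $C_{de}\ge0$ whenever $d$ and $e$ are in the same group; this always holds if the $\mathcal M_s$ are curves. Then, with all $\theta_\ell=\theta$,*

$$\lim_{L\to\infty}\ \liminf_{\theta\to\infty}\ \liminf_{N\to\infty}\ \Pr(\text{Algorithm 1 succeeds})=1 .$$

The soft steps cannot be dropped from Theorem 2.

**Proposition 3.** *Let the data be $(\cos\phi_s,\sin\phi_s)_{s=1}^K$ with independent uniform angles. With probability tending to one as $N\to\infty$, all $2^{2K}$ splits are fixed points of the hard step. With $L=0$,*

$$\lim_{K\to\infty}\limsup_{N\to\infty}\Pr(\text{Algorithm 1 succeeds})=0.$$

The proofs are in Appendices A.2 and A.3.

## 5 Choosing the Number of Partitions

Start with the set $A$ of all features and run Algorithm 1 on it. Accept the split if

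$$\Phi_N(\mathbf 1_{A^+})+\Phi_N(\mathbf 1_{A^-})<\Phi_N(\mathbf 1_A)/\log N .$$

If it is accepted, repeat on each part with a fresh initialization. Otherwise output $A$ as a group.

**Corollary 1.** *In the random-projection model, let $\beta$ be arbitrary if $m_0=0$ and outside a null set otherwise. In the limit of Theorem 1, with probability at least $1-cq^L$ for some $c<\infty$ and $q<1$, this procedure stops after $2K-1$ runs and outputs exactly the $K$ groups.*

## 6 Discussion

The soft steps supply a spectral initialization for the hard steps. Our results have three limitations.

- They concern noiseless data, take $N\to\infty$ first, and give no sample-size bound.
- They do not cover running the soft steps to convergence below the critical temperature, or fitting more than two graphs at once.
- The excluded proportions include symmetric cases, such as $\beta=(1/2,1/2)$ with two identical private manifolds and densities and a shared manifold. At the excluded point for $K=2$ we prove only that the fraction of features misplaced by the first hard step tends to zero, as $N$, then $D$, then $L$ tend to infinity.

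## A Proofs

*Proofs overview.*

1. **Lemma 1** truncates an affinity row to finitely many neighbors. It is used for Proposition 2.
2. **Lemmas 2 and 3** describe the hard step and give a Perron–Frobenius argument for independent groups. Theorem 2 and Proposition 3 follow.
3. **Lemma 4** reduces Theorem 1 to a linear iteration on matrices of fixed size.
4. **Lemmas 5–7** determine the signs of its leading eigenvectors when there is a shared manifold.
5. **Lemma 8** bounds the exceptional set. Theorem 1 and Corollary 1 follow.

We write "w.h.p." for probability tending to one. We use the Perron–Frobenius theorem for cones: a linear map preserving a proper cone has an eigenvector in that cone whose eigenvalue is its spectral radius (Berman & Plemmons, 1994, Ch. 1).

### A.1 Proofs of Section 3

*Proof of Proposition 1.* Row $i$ is proportional to $\exp(-\langle\eta,\Delta_{ij}\rangle)$ with $\eta=\omega/\epsilon_i$. The mean of $\Delta_{ij}$ under this row has differential $-\Gamma_i\,d\eta$, and the entropy has differential $-\eta^T\Gamma_i\,d\eta$. Since $\mathbf 1^T\Gamma_i\mathbf 1>0$, the entropy constraint makes $\epsilon_i$ a smooth function of $\omega$ near $\mathbf 1$. At $\omega=\mathbf 1$ it gives

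$$d\eta=\frac1{\epsilon_i}\left(d\omega-\frac{\mathbf 1^T\Gamma_i\,d\omega}{\mathbf 1^T\Gamma_i\mathbf 1}\mathbf 1\right).$$

Hence $dS^N=-C_N\,d\omega$. The remainder is cubic because $b_N$ is smooth and odd, and $C_N\succeq0$ by Cauchy–Schwarz. □

**Lemma 1.** *Let $0\le r_1\le\dots\le r_n$ and $a=\lfloor\alpha\rfloor+1\le k\le n$. Let $\Psi_k(r)$ be the minimum of $\sum_{j\le k}p_jr_j$ over probability vectors on $\{1,\dots,k\}$ with entropy at least $\log\alpha$. Then $\Psi_k\le r_a$. If $\log j\le\eta r_j$ for all $j>k$, then $0\le\Psi_k-\Psi_n\le c_\alpha r_a(\eta r_a+1/k)$.*

*Proof.* The uniform vector on the first $a$ indices gives $\Psi_k\le r_a$. Let $p$ attain $\Psi_n$. Then $\sum_{j>k}p_j\le\sum_{j>k}p_j\log j\le\eta r_a$. Since $-t\log t\le2t\log j+j^{-2}$, the indices $j>k$ contribute at most $2\eta r_a+1/k$ to the entropy.

Move their mass to index 1. The cost does not increase. The entropy drops by at most $\varepsilon=3\eta r_a+1/k$, because $-t\log t$ has derivative at least $-1$ on $(0,1]$. Now mix with the uniform vector on the first $a$ indices, giving it weight $\min\{1,\varepsilon/\log(a/\alpha)\}$. By concavity this restores the constraint, at an extra cost of at most $r_a\varepsilon/\log(a/\alpha)$. □

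*Proof of Proposition 2.* Fix an admissible $\omega$. Let $F_x(t)$ be the probability that a sample has weighted squared distance at most $t$ from $x$. Uniformly in $x$, we have $\min\{1,ct^{m/2}\}\le F_x(t)\le c't^{m/2}$. As $t\to0$,

$$F_x(t)\sim(t/\sigma(x))^{m/2},\qquad \sigma=\det(G_\omega)^{1/m}(v_mf)^{-2/m},$$

where $v_m$ is the volume of the unit ball.

For a sample at $x$, let $r_j$ be $N^{2/m}$ times its $j$-th smallest weighted squared distance. By the Poisson limit of multinomial counts, $(r_j)_{j\le k}$ converges in law to $\sigma(x)(\pi_j^{2/m})_{j\le k}$, where the $\pi_j$ are unit-rate Poisson arrival times. The limits at two distinct points are independent, since the shrinking balls around them are eventually disjoint. Binomial tail bounds show that all moments of $r_a$ are uniformly bounded.

The function $\Psi_k$ is continuous, homogeneous and at most $r_a$. Computing two moments shows that its average over the samples converges in $L^2$ to $e_k\mathbb E_f\sigma$, where $e_k=\mathbb E\Psi_k(\pi^{2/m})$. The $e_k$ decrease to a limit that is at least $\mathbb E\pi_1^{2/m}>0$.

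Next, $\Pr(r_j\le t)\le(c't^{m/2})^j/j!$, which is at most $2^{-j}$ when $t=c''j^{2/m}$ and $c''$ is small. Outside an event of probability $2^{-k}$, Lemma 1 therefore applies with $\eta=\sup_{j>k}\log j/(c''j^{2/m})$. Hence $\mathbb E|\Psi_k-\Psi_{N-1}|\to0$ as $k\to\infty$, uniformly in $N>k$. Since $N^{2/m}\Phi_N(\omega)$ is the sample average of $\Psi_{N-1}$, pointwise convergence follows.

Pointwise convergence of concave functions to a smooth limit implies locally uniform convergence of the functions and their supergradients (Rockafellar, 1970, Theorems 10.8 and 24.5). We apply this along almost surely convergent subsequences.

Finally, put $P_{de}=\nabla y_d^TG_\omega^{-1}\nabla y_e$. Then $\partial_d\det(G_\omega)^{1/m}=\frac1m\det(G_\omega)^{1/m}P_{dd}$ and $\partial_eP_{dd}=-P_{de}^2$. At $\omega=\mathbf 1$, the matrix $P$ is the tangent projection, which gives Eq. 1. □

The *limit iteration* is Algorithm 1 with $\Phi_N,S^N$ replaced by $\Phi,\nabla\Phi$. We denote its score difference by $b$ and its soft iterates by $u^\ell$. These iterates stay in $(-1,1)^D$. By Proposition 2 and induction, for fixed features and initialization, the first hard step w.h.p. agrees with $\operatorname{sign}b(u^L)$ at every nonzero coordinate of $b(u^L)$.

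### A.2 Proofs of Theorem 2 and Proposition 3

Call a feature set $A$ *full on* a nonempty set $J$ of groups if it contains only features from those groups and $y_A$ embeds $\mathcal M_0\times\prod_{s\in J}\mathcal M_s$.

**Lemma 2.** *Fix the features and let $N\to\infty$.*

*(a) For every $A$, $\Phi_N(\mathbf 1_A)\to0$. If $v=\mathbb E\operatorname{Var}(y_d\mid y_A)>0$, then $S^N_d(\mathbf 1_A)\ge v/8$ w.h.p.*

*(b) Suppose each group is full on itself and each feature depends nontrivially on its private variable. Then w.h.p. every clean split is fixed by the hard step. Also, w.h.p. every split with one part full on all groups and the other full on a proper subset $J$ is mapped to the clean split $(J^c,J)$.*

*Proof.* (a) Divide the range of $y_A$ into finitely many cells of diameter at most $\eta$. All but a bounded number of samples share their cell with more than $\alpha$ others. So $\limsup\Phi_N(\mathbf 1_A)\le\eta^2$ for every $\eta>0$.

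For the second claim, condition on the $A$-coordinates of all samples. This fixes $W$. Let $v_i$ be the conditional variance of $(y_i)_d$. Averaging over random subsets shows that some set $I$ of samples satisfies

$$\sum_{i\in I,\,j\notin I}W_{ij}v_i\ge\tfrac14\sum_iv_i=Nv/4+o_P(N).$$

Condition also on the samples outside $I$. The variables $\sum_{j\notin I}W_{ij}(\Delta_{ij})_d$, $i\in I$, are independent and bounded, and their means sum to at least the left side above. Chebyshev's inequality proves the claim.

(b) Let $A$ be full on $J$, and put $m_J=m_0+\sum_{s\in J}m_s$. Apply Proposition 2 to the groups in $J$, at the admissible weight $\mathbf 1_A$. Every feature of those groups has $\partial_d\Phi>0$, so its score has exact order $N^{-2/m_J}$. Every other feature has a score bounded below, by (a). Both claims follow by comparing the two scores of each feature, since $m_J<m$ for proper $J$ and there are finitely many splits. □

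**Lemma 3.** *Let $\mathcal L$ be a positive semidefinite operator on a finite-dimensional orthogonal sum $V_1\oplus\dots\oplus V_K$. Suppose its off-diagonal blocks are $\mathcal L_{st}=-\frac1m\ell_s\langle\ell_t,\cdot\rangle$, with all $\ell_t\ne0$. Fix $s$. Suppose $\mathcal L_{ss}$ preserves a proper cone $\mathcal K$, that $\ell_s\in\operatorname{int}\mathcal K$, and that $\langle\ell_s,\cdot\rangle>0$ on $\mathcal K\setminus\{0\}$. Then there are $\lambda>0$, $q<1$, $R\in\operatorname{int}\mathcal K$ and a nonzero linear functional $t$ with $t\circ\mathcal L=\lambda t$ such that*

$$\lambda^{-L}(\mathcal L^L\xi)_s=t(\xi)R+O(q^L\|\xi\|).$$

*Proof.* Let $v\in\mathcal K$ be a unit Perron vector of $\mathcal L_{ss}$, with eigenvalue $\rho$. Then $\langle v,\mathcal Lv\rangle=\rho$. But $v$ is not an eigenvector of $\mathcal L$, since $\mathcal Lv$ has nonzero components outside $V_s$. So $v$ has a component with eigenvalue above $\rho$.

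Let $\lambda>\rho$ be the largest eigenvalue whose eigenspace is not orthogonal to $V_s$. Every $h$ in that eigenspace satisfies $(\lambda-\mathcal L_{ss})h_s\in\mathbb R\ell_s$. Hence $h_s$ is a multiple of

$$R=\sum_{k\ge0}\lambda^{-k-1}\mathcal L_{ss}^k\ell_s\in\operatorname{int}\mathcal K.$$

Expanding $\xi$ in eigenvectors finishes the proof. □

*Proof of Theorem 2.* The matrix $P$ is block diagonal, and the probability measure proportional to $\det(G_{\mathbf 1})^{1/m}\nu$ is a product measure. Let $\ell_d>0$ be the mean of $P_{dd}$ under it. By Eq. 1, a positive multiple of $C$ satisfies Lemma 3 for every $s$, with $\mathcal K$ the nonnegative orthant. For a curve, $P_{de}^2=P_{dd}P_{ee}$ within the group, so $C_{de}\ge0$ there.

Fix $L$ and let $\delta=\theta\Phi(\mathbf 1)/(D\log2)\to\infty$. Since $b(u)=Cu+O(\|u\|^3)$, we have $\delta^Lb(u^L)\to C^Lb(u^0)$.

Let $t_s$ be the functional from Lemma 3. The function $t_s\circ b$ is real analytic on $(-1,1)^D$, and its derivative at zero is $t_s\circ C\ne0$. Since $u^0$ has a density, $t_s(b(u^0))\neq0$ almost surely. So for all large $L$, the vector $C^Lb(u^0)$ has one strict sign on each group. Both signs occur, because homogeneity of $\Phi$ gives $\mathbf 1^TC=0$. Lemma 2(b) and Fatou's lemma complete the proof. □

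*Proof of Proposition 3.* Given all the other features, each feature has mean conditional variance $1/2$. By Lemma 2(a), its score tends to zero in its own part and is bounded below in the other part. So w.h.p. every split is fixed. It remains to show that the first hard step cuts a circle.

Here $m=K$. If a feature has weight $p$ and its partner has weight $p'$, its limit score is

$$\frac{\Phi(\omega)}m\,h(p,p'),\qquad h(p,p')=\frac{\mathbb E[g^{1/m-1}\sin^2\phi]}{\mathbb E\,g^{1/m}},\qquad g=p\sin^2\phi+p'\cos^2\phi .$$

We have $h\le1/p$. If $p\le\eta\le1$ and $p'\le2$, then

$$h\ge\tfrac12\mathbb E\left[\sin^2\phi\,(\eta/2+\cos^2\phi)^{-1/2}\right].$$

This bound does not depend on $m$, and it diverges as $\eta\to0$.

Both numbers $\Phi(\mathbf 1\pm u^0)/m$ are at most 2. Each is at least the geometric mean, over the circles, of the smaller of the two weights. By the law of large numbers they exceed a fixed positive constant w.h.p. as $K\to\infty$. So for a small fixed $\eta$, any circle whose two initial values lie in $(1-\eta,1)$ and $(-1,-1+\eta)$ is cut. Such a circle exists w.h.p. □

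### A.3 Proofs of Theorem 1 and Corollary 1

**Notation.** We may replace $\mathbb R^{n_j}$ by the direction space of the affine hull of $\mathcal M_j$. Let $\Pi=\bigoplus_j\Pi_j$ be the tangent projection of $\mathcal M$ at a point drawn from $\nu$. The $\Pi_j$ are independent. By connectedness, $\bar\Pi_j=\mathbb E\Pi_j\succ0$.

Let $V$ be the space of symmetric block matrices on $\bigoplus_j\mathbb R^{n_j}$ whose $(s,t)$ blocks vanish for distinct $s,t\ge1$, with the Frobenius inner product. For $H\in V$, write $H_j$ for a diagonal block, $H_{s0}$ for a cross block, and $H_{[s]}$ for the principal submatrix on blocks $0$ and $s$. If $m_0=0$, block 0 is omitted.

Put $\Lambda=KI\oplus I\oplus\dots\oplus I$, so that $\langle\Lambda,H\rangle=\sum_s\operatorname{tr}H_{[s]}$. Define $\mathcal B:V\to V$ by

$$\mathcal BZ=\Lambda^{-1/2}\,\mathbb E\left[X-\frac{\operatorname{tr}X}m\Pi\right]\Lambda^{-1/2},\qquad X=\Pi\Lambda^{-1/2}Z\Lambda^{-1/2}\Pi .$$

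This operator is self-adjoint, and $\mathcal B\Lambda=0$. If $x_1,\dots,x_m$ are the eigenvalues of $X$ on the tangent space, then

$$\langle Z,\mathcal BZ\rangle=\mathbb E\operatorname{sp}(X),\qquad \operatorname{sp}(X)=\min_{a}\sum_i(x_i-a)^2=\frac1m\sum_{i<i'}(x_i-x_{i'})^2.\tag{2}$$

Let $w_s=1/\beta_s$, and let $\mathbb E_s$ denote expectation over a standard Gaussian $g=(g_0,g_s)$ on blocks $0$ and $s$. Give tuples of functions $h=(h_s(g))_{s=1}^K$ the norm $\|h\|^2=\sum_s\beta_s\mathbb E_sh_s^2$. Define

$$\mathcal TH=(w_s\,g^TH_{[s]}g)_{s=1}^K,\qquad\text{so that}\qquad\mathcal T^*h=\sum_s\mathbb E_s[h_s\,gg^T].$$

The map $\mathcal T$ is injective. Set $\mathcal L=\mathcal B\mathcal T^*\mathcal T$ and $\mathcal C=\mathcal T\mathcal B\mathcal T^*$. Then $\mathcal L$ is self-adjoint and positive semidefinite for the inner product $\langle\mathcal T\cdot,\mathcal T\cdot\rangle$. For positive eigenvalues, $\mathcal T$ maps the eigenspaces of $\mathcal L$ onto those of $\mathcal C$. Let $\xi$ be a standard Gaussian in $V$ for this inner product.

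**Lemma 4.** *Let $H^*=\mathcal L^{L+1}\xi$. The limit in Theorem 1 is at least the probability that every $H^*_{[s]}$ is definite. If $K=2$ or $m_0\ge1$, it is at least the probability that some $H^*_{[s]}$ is definite.*

*Proof.* Let $a_d$ be the coefficient vector of feature $d$, padded with zeros, and put $Z(\omega)=\sum_d\omega_da_da_d^T$. Then $\partial_d\Phi(\omega)=a_d^T\Sigma(Z(\omega))a_d$, where

$$\Sigma(Z)=\mathbb E\left[\det(T^TZT)^{1/m}\,T(T^TZT)^{-1}T^T\right]$$

and $T$ is an orthonormal tangent basis. So $b_d(u^\ell)=a_d^TH^\ell a_d$, with

$$H^\ell=\tfrac12\left[\Sigma(Z(\mathbf 1)-Z(u^\ell))-\Sigma(Z(\mathbf 1)+Z(u^\ell))\right].$$

As $D\to\infty$ we have $Z(\mathbf 1)\to\Lambda$, and on $V$ the derivative of $\Sigma$ at $\Lambda$ is $-K^{m_0/m}\mathcal B$. By the central limit theorem, $\sqrt D\,Z(u^0)$ converges in law to a positive multiple of $\mathcal T^*\mathcal T\xi$. Whenever $Z(u^\ell)=O_P(D^{-1/2})$,

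$$H^\ell=K^{m_0/m}\mathcal BZ(u^\ell)+o_P(D^{-1/2}),\qquad Z(u^{\ell+1})=k_\ell\,\mathcal T^*\mathcal TH^\ell+o_P(D^{-1/2}),$$

with constants $k_\ell>0$. The second formula uses $|\tanh t-t|\le|t|^3$ and the law of large numbers for the fourth-moment tensors and eighth moments of the Gaussian coefficients. It does not require $H^\ell$ to be independent of them. By induction, $\sqrt DH^L$ converges in law to a positive multiple of $H^*$.

The range of $\mathcal L^{L+1}$ equals that of $\mathcal B$. Applying $\mathcal B$ to the projection onto block 1 gives a block diagonal matrix with definite blocks. So $\det H^*_{[s]}$ is a nonzero polynomial in $\xi$, and it is almost surely nonzero. Also, $\sum_s\operatorname{tr}H^*_{[s]}=\langle\Lambda,H^*\rangle=0$.

On the events in the statement, up to a global sign, some but not all of the $H^*_{[s]}$ are therefore positive definite. The others are all negative definite or all indefinite. For $m_0\ge1$ they are all indefinite, because they contain $H^*_0\succ0$. These conditions define an open set of matrices, so by the portmanteau theorem it suffices to treat $\sqrt DH^L$ in a compact subset of it.

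A group with a definite block goes entirely to one part. For an indefinite block, compactness gives finitely many open sets of Gaussian vectors such that each sign of the quadratic form holds throughout one of them. Each of these sets w.h.p. contains coefficient vectors spanning $\mathbb R^{n_0+n_s}$. So the first hard step gives one of the two kinds of split in Lemma 2(b). The hypotheses of that lemma hold almost surely for large $D$. □

From here until the proof of Theorem 1, assume $m_0\ge1$. For each block $j$, dropping the index, define operators on symmetric matrices by

$$\mathcal NB=\mathbb E[\Pi B\Pi]-\tfrac1m\mathbb E[\langle\Pi-\bar\Pi,B\rangle\Pi],\qquad \mathcal AB=2\mathcal NB+\tfrac2m\langle I-\bar\Pi,B\rangle\bar\Pi .$$

Let $\mathcal V$ be the span of $\{\mathcal N^k\bar\Pi\}_{k\ge0}$. Put $R(z)=(z-2\mathcal N)^{-1}\bar\Pi$, with the inverse taken on $\mathcal V$, and $\varphi(z)=\operatorname{tr}R(z)$.

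**Lemma 5.** *(a) $\mathcal N$ is self-adjoint with spectrum in $[0,1]$, and $\mathcal NI=\bar\Pi$. An eigenvector orthogonal to $\bar\Pi$ is orthogonal to $\mathcal V$, and it is traceless if its eigenvalue is positive.*

*(b) $\varphi(z)=\sum_ia_i/(z-t_i)$, where the $t_i$ are the eigenvalues of $2\mathcal N$ on $\mathcal V$, and all $a_i,t_i>0$.*

*(c) The spectral radius $\rho$ of $\mathcal A$ has an eigenvector $Y\succeq0$ of trace one, and $2\|\mathcal N\|\le\rho\le2$. For $z>\rho$ we have $R(z)\succ0$.*

*Proof.* Self-adjointness and $\mathcal NI=\bar\Pi$ are immediate. Moreover,

$$\langle B,\mathcal NB\rangle=\mathbb E\|\Pi B\Pi\|^2-\tfrac1m\operatorname{Var}\langle\Pi,B\rangle\in[0,\|B\|^2].$$

Let $I_t$ be the component of $I$ in the $t$-eigenspace of $2\mathcal N$. The component of $\bar\Pi$ there is $tI_t/2$, with trace $t\|I_t\|^2/2$. These components span $\mathcal V$, which gives (a) and (b).

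For (c), write

$$\mathcal AB=2\mathbb E[\Pi B\Pi]+\tfrac2m\mathbb E[\langle I-\Pi,B\rangle\Pi].$$

So $\mathcal A$ preserves the positive semidefinite cone, and $\operatorname{tr}\mathcal AB\le2\operatorname{tr}B$ on it. This gives $Y$ and $\rho\le2$.

For $z>\rho$, the Neumann series shows that $R'=(z-\mathcal A)^{-1}\bar\Pi\succ0$. Also,

$$(z-2\mathcal N)R'=\left(1+\tfrac2m\langle I-\bar\Pi,R'\rangle\right)\bar\Pi,$$

and the coefficient is positive. A kernel vector $B$ of $z-2\mathcal N$ has $(z-\mathcal A)B\in\mathbb R\bar\Pi$. So it is a multiple of $R'$, and hence zero. Therefore $2\|\mathcal N\|\le\rho$, and $R(z)$ is a positive multiple of $R'$. □

**The eigenvalue equations.** Consider functions of the form

$$h_s=c_s+w_s\sum_{j\in\{0,s\}}\left(g_j^TB_jg_j-\operatorname{tr}B_j\right).\tag{3}$$

Let $c_0$ and $w_0$ be the averages of $c_s$ and $w_s$ over $s=1,\dots,K$. The Gaussian fourth-moment formula gives

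$$\|h\|^2=\sum_s\left(\beta_sc_s^2+2w_s\|B_s\|^2\right)+2Kw_0\|B_0\|^2,$$

and shows that $\Lambda^{-1/2}(\mathcal T^*h)\Lambda^{-1/2}$ is block diagonal with blocks $Z_j=c_jI+2w_jB_j$. Put $\mu=\frac1m\sum_j\langle\bar\Pi_j,Z_j\rangle$ and $v_j=c_j-\mu$. By independence of the $\Pi_j$,

$$\mathbb E\left[X-\tfrac{\operatorname{tr}X}m\Pi\right]_j=2w_j\mathcal N_jB_j+v_j\bar\Pi_j,\qquad\langle h,\mathcal Ch\rangle=\sum_j\langle Z_j,\mathcal N_jZ_j\rangle-m\mu^2.\tag{4}$$

For block diagonal $H$, the function $\mathcal TH$ has the form (3) with $B_j=H_j$ and $c_s=w_s\operatorname{tr}H_{[s]}$. The cross blocks evolve separately. For $\lambda>0$, set $z_s=\lambda/w_s$ and $z_0=K\lambda/w_0$. Then $\mathcal LH=\lambda H$ reads

$$w_j(z_j-2\mathcal N_j)H_j=v_j\bar\Pi_j,\qquad\lambda H_{s0}=\tfrac{2w_s}K\bar\Pi_sH_{s0}\bar\Pi_0.\tag{5}$$

Here $v_0$ is the average of $v_1,\dots,v_K$, and $\sum_s\beta_sc_s=\langle\Lambda,H\rangle=0$.

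We need two test functions for the Rayleigh quotient of $\mathcal C$.

**(T1)** For constants, Eq. 2 gives $\langle h,\mathcal Ch\rangle\ge\sum_s(c_s-c_0)^2$. Relative to $\sum_s\beta_sc_s^2$, this form has rank $K-1$ and trace $(K-1)w_0$. So some constants with $\sum_s\beta_sc_s=0$ have quotient at least $w_0$.

**(T2)** Let $\zeta$ be a top unit eigenvector of $\bar\Pi_s$, with eigenvalue $p$. Take $h_s=1+p(\langle\zeta,g_s\rangle^2-1)$, and $h_t=0$ for $t\ne s$. Then $X$ has $1+2p\|\Pi_s\zeta\|^2$ and $0$ among its tangent eigenvalues. By Eq. 2 and Jensen's inequality, the quotient is at least $w_s(1+2p^2)/2>w_sp$. By Eq. 5, any eigenvalue at least this large forces $H_{s0}=0$.

**Lemma 6.** *Let $K\ge3$ and let $\lambda$ be the top eigenvalue of $\mathcal L$. Then $z_j>\rho_j$ for all $j$. Every top eigenvector is block diagonal, with $H_j=v_jR_j(z_j)/w_j$.*

*Proof.* By (T1), $z_0\ge K>2$. By (T2), the cross blocks vanish. Fix $s\ge1$, and put $r=m-m_s-m_0\ge2$ and $k=2/(r+m_0)$. Let $Y$ be the Perron vector of $\mathcal A_s$, and let $t_i\ge0$ be the $m_s$ tangent eigenvalues of $2\Pi_sY\Pi_s$.

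Let $X'=\Pi_s(kI+2Y)\Pi_s$, with all other blocks zero. Block $s$ of $\mathbb E[X'-\frac{\operatorname{tr}X'}m\Pi]$ is $\mathcal A_sY=\rho_sY$. Hence

$$\mathbb E\operatorname{sp}(X')=\rho_s(k+2\|Y\|^2).$$

The tangent eigenvalues of $X'$ are the $k+t_i$ and $r+m_0$ zeros.

Now take $h_s=\sqrt k+g_s^TYg_s-1$, and $h_t=0$ for $t\neq s$. Then $\|h\|^2=\beta_s(k+2\|Y\|^2)$. The corresponding $X$ has the eigenvalues $\sqrt k+t_i$, and $r+m_0$ others with mean $a=\sqrt k\,m_0/(K(r+m_0))$. Since $(r+m_0/2)^2>2(r+m_0)$, we have $\sqrt k-a>k$.

Compare the pairwise sums in Eq. 2. Pairs inside block $s$ contribute equally to $X$ and $X'$. By Jensen's inequality, pairs with exactly one index in block $s$ contribute strictly more to $X$. The remaining pairs contribute nothing to $X'$. So $\lambda>w_s\rho_s$, and Eq. 5 gives the form of $H_j$. □

For two groups this comparison can fail when a private manifold is a curve. We show instead that one of the two groups is controlled.

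**Lemma 7.** *Let $K=2$. After possibly exchanging the groups, $\mathcal L$ has a block diagonal eigenvector $H$, with eigenvalue $\lambda>0$, such that:*

*(a) $v_0\ge0$, $H_1\succ0$, $z_0>2$ and $z_1>2\|\mathcal N_1\|$.*

*(b) An eigenvector $H'$ has $H'_{[1]}=0$ if its eigenvalue exceeds $\lambda$, and $H'_{[1]}\in\mathbb RH_{[1]}$ if its eigenvalue equals $\lambda$.*

*(c) If $v_0=0$, then also $H_2\prec0$ and $z_2>2\|\mathcal N_2\|$, and $\lambda$ is the top eigenvalue and is simple.*

*Proof.* Let $\mathcal U$ be the space of functions (3) with $B_j\in\mathcal V_j$ and $\beta_1c_1+\beta_2c_2=0$. By Eq. 4 it is invariant under $\mathcal C$. Let $\lambda$ be the top eigenvalue on $\mathcal U$. By (T1), $\lambda\ge w_0$. The inequality is strict, because nonzero constants are not in the range of $\mathcal T$. So $z_0>2$.

*Step 1: signs.* Put $\gamma=(c_1-c_2)/2$, $\tau_j=2w_j\langle\bar\Pi_j,B_j\rangle$ and $r=m_1-m_2$. Define $Q_j(B)=2mw_j^2\langle B,(z_j-2\mathcal N_j)B\rangle$. Subtracting $c_0$ from all the $c_j$ does not change $\operatorname{sp}(X)$. So Eq. 4 gives, for a constant $k$,

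$$m\left(\langle h,\mathcal Ch\rangle-\lambda\|h\|^2\right)=k\gamma^2-\sum_jQ_j(B_j)+2m\gamma(\tau_1-\tau_2)-(\tau_0+\tau_1+\tau_2+r\gamma)^2 .$$

The form $Q_0$ is positive definite. Maximizing over $B_0$ replaces the terms involving $B_0$ by $-\eta(\tau_1+\tau_2+r\gamma)^2$, for some $\eta\in(0,1)$. The resulting form $Q(\gamma,B_1,B_2)$ is nonpositive, and its zeros correspond to the $\lambda$-eigenfunctions in $\mathcal U$. Its mixed terms are

$$2(m-\eta r)\gamma\tau_1-2(m+\eta r)\gamma\tau_2-2\eta\tau_1\tau_2 .$$

Since $|r|<m$, changing the signs of $\gamma,B_1,B_2$ so that $\gamma,\tau_1,-\tau_2\ge0$ cannot decrease $Q$. It therefore sends zeros to zeros.

Suppose such a zero has $\gamma=0$. Stationarity in $\gamma$ gives $\tau_1=\tau_2=0$. Stationarity in $B_s$ then gives $(z_s-2\mathcal N_s)B_s=0$, so $B_s=0$ by Lemma 5(a). Thus every nonzero eigenfunction has $\gamma\ne0$.

Hence $\lambda$ is simple on $\mathcal U$, with an eigenfunction $\mathcal TH$ satisfying $\gamma>0$ and $\tau_1\ge0\ge\tau_2$. Exchanging the groups and negating $H$ preserves these signs and negates $v_0$. So we may assume $v_0\ge0$.

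*Step 2: positivity of $H_1$.* By Eq. 5 and Lemma 5(c), $H_0\succeq0$. Since $c_1>0>c_2$, we have $v_1>0$ and

$$v_1=v_0+\gamma>c_1/2\ge w_1\operatorname{tr}H_1/2.\tag{6}$$

Taking $\gamma=0$ and $B_2=0$ shows that $Q_1(B_1)+\eta\tau_1^2\ge0$ on $\mathcal V_1$. By Eq. 5, $Q_1(H_1)=mv_1\tau_1$. If $\tau_1$ vanished at $H_1$, then $H_1$ would lie in the kernel of this nonnegative form, contradicting Eq. 5 with $v_1>0$. So $\tau_1>0$ and $Q_1(H_1)>0$.

On the hyperplane $\mathcal V_1\cap\bar\Pi_1^\perp$ we have $Q_1\ge0$, and $H_1$ is $Q_1$-orthogonal to this hyperplane. Hence $Q_1\ge0$ on $\mathcal V_1$. A kernel vector is orthogonal to $\bar\Pi_1$ by Eq. 5, so it is zero by Lemma 5(a). Thus $z_1$ exceeds every eigenvalue of $2\mathcal N_1$ on $\mathcal V_1$. It follows that $H_1=v_1R_1(z_1)/w_1$, and Eq. 6 gives $\varphi_1(z_1)<2$.

Suppose $m_1\ge2$, so that $m\ge4$. The Perron vector satisfies

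$$(\rho_1-2\mathcal N_1)Y=\tfrac2m(1-\langle\bar\Pi_1,Y\rangle)\bar\Pi_1.$$

Its component orthogonal to $\mathcal V_1$ is traceless by Lemma 5(a). If $\rho_1\ge z_1$, then by Lemma 5(b),

$$1=\operatorname{tr}Y\le\tfrac2m\varphi_1(\rho_1)\le\tfrac2m\varphi_1(z_1)<1,$$

which is impossible. So $z_1>\rho_1$, and Lemma 5(c) gives (a).

Suppose instead $m_1=1$. Then $\mathcal N_1B=(1-\frac1m)\mathbb E[\Pi_1B\Pi_1]+\frac1m\langle\bar\Pi_1,B\rangle\bar\Pi_1$ preserves the positive semidefinite cone. Its Perron vector is not orthogonal to $\bar\Pi_1$, so its top eigenvalue occurs on $\mathcal V_1$. Hence $z_1>2\|\mathcal N_1\|$, and the Neumann series gives $H_1\succ0$.

*Step 3: other eigenvectors.* By Eq. 5 and Lemma 5(a), an eigenvector $H'$ with positive eigenvalue splits into three kinds of pieces, each satisfying the same eigenvalue equation. These are its cross blocks, the components of each $H'_j$ orthogonal to $\mathcal V_j$, and a remainder that $\mathcal T$ maps into $\mathcal U$.

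Let $\lambda'\ge\lambda$ be the largest eigenvalue having an eigenvector with $H'_{[1]}\ne0$. The function (T2) for $s=1$ is orthogonal to all eigenfunctions with larger eigenvalues. So $\lambda'$ is at least its quotient, and $H'_{10}=0$. By (a), the components orthogonal to $\mathcal V_0$ and $\mathcal V_1$ vanish. The remainder is therefore nonzero, so $\lambda'=\lambda$ and the remainder is a multiple of $H$. This proves (b).

If $v_0=0$, Steps 2 and 3 apply to both groups, which proves (c). □

**Lemma 8.** *Outside a null set of $\beta$, which has at most one point when $K=2$, no block diagonal eigenvector has both $v_0=0$ and $z_j>2\|\mathcal N_j\|$ for all $j$.*

*Proof.* Such an eigenvector has $H_0=0$ and $c_s=v_s\varphi_s(z_s)$. Since $(z_1,\dots,z_K)=\lambda\beta$,

$$v_s(\varphi_s(z_s)-1)=\mu,\qquad\sum_sv_s=0,\qquad\sum_sv_sz_s\varphi_s(z_s)=0,\qquad v\ne0.\tag{7}$$

Let $\Omega$ be the set of $z\in\prod_s(2\|\mathcal N_s\|,\infty)$ for which Eq. 7 has a solution $(v,\mu)$. It is semialgebraic and does not depend on $\beta$. By Lemma 5(b), both $\varphi_s(z)$ and $z\varphi_s(z)$ have negative derivatives on these intervals.

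For $K=2$, Eq. 7 gives $\varphi_1(z_1)+\varphi_2(z_2)=2$ and $z_1\varphi_1(z_1)=z_2\varphi_2(z_2)$. The first curve is strictly decreasing and the second is strictly increasing. So $\Omega$ has at most one point.

For $K\ge3$ it suffices to show $\dim\Omega\le K-2$, since the radial projection of $\Omega$ to the simplex is then null. If $\mu=0$, at least two of the $v_s$ are nonzero, and $\varphi_s(z_s)=1$ fixes those two coordinates.

If $\mu\ne0$, put $F_s=1/(\varphi_s-1)$ and $\tilde F_s=z\varphi_sF_s$. Then $\sum_sF_s(z_s)=\sum_s\tilde F_s(z_s)=0$. The first equation defines a smooth hypersurface, since every $F_s'\ne0$.

Suppose the second equation holds on an open piece of this hypersurface. There, $\tilde F_s'(z_s)/F_s'(z_s)$ is the same for all $s$. Since $K\ge3$, any two coordinates vary independently on the piece, so the ratio is locally a constant $a$. Thus $\tilde F_s=aF_s+k_s$ on an interval, with $\sum_sk_s=0$. Solving gives $\varphi_s(z)=(a-k_s)/(z-k_s)$. Each $k_s$ is then a pole of $\varphi_s$, so it is positive by Lemma 5(b). This contradicts $\sum_sk_s=0$. □

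*Proof of Theorem 1.* For a nonzero linear functional $t$, we have $\Pr(|t(\xi)|\le\varepsilon\|\xi\|)=O(\varepsilon)$. We combine this with Lemma 4 in three cases. The operator $\mathcal L$ does not depend on $\alpha$ or on the temperatures.

*Case $m_0=0$.* The blocks of $V$ are orthogonal for $\langle\mathcal T\cdot,\mathcal T\cdot\rangle$. The off-diagonal blocks of $\mathcal L$ have the form in Lemma 3, with $\ell_s=\bar\Pi_s$. The diagonal blocks are

$$\mathcal L_{ss}B=w_s\,\mathbb E\left[2\Pi_sB\Pi_s+\frac{(m-m_s)\operatorname{tr}B-2\langle\Pi_s,B\rangle}m\,\Pi_s\right].$$

This map preserves the positive semidefinite cone if $m-m_s\ge2$. It also does so if $m_s=1$, because then $\Pi_sB\Pi_s=\langle\Pi_s,B\rangle\Pi_s$. One of these conditions holds for every $s$ when $K\ge3$, and for some $s$ when $K=2$. By Lemma 3, each such block of $H^*$ is definite with probability $1-O(q^L)$.

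*Case $m_0\ge1$, $K\ge3$.* Exclude the set in Lemma 8. Let $H$ be the projection of $\xi$ onto the top eigenspace, so that $\lambda^{-L-1}H^*=H+O(q^L\|\xi\|)$. By Lemmas 6 and 8, its coefficient $v_0$ is a nonzero linear functional of $\xi$. Since $v_0$ is the average of the $v_s$, some $s$ has $v_s/v_0\ge1$. By Lemmas 5(c) and 6, $H_{[s]}$ is definite, with eigenvalues at least a fixed multiple of $|v_0|$ in absolute value. So some $H^*_{[s]}$ is definite with probability $1-O(q^L)$.

*Case $m_0\ge1$, $K=2$.* Exclude those $\beta$ for which $v_0=0$ in Lemma 7. By Lemmas 7(c) and 8 there is at most one. Otherwise $H_{[1]}\succ0$, and Lemma 7(b) gives $\lambda^{-L-1}H^*_{[1]}=t(\xi)H_{[1]}+O(q^L\|\xi\|)$ with $t\ne0$. So $H^*_{[1]}$ is definite with probability $1-O(q^L)$. □

At the excluded point for $K=2$, Lemma 7(c) shows that the direction of $H^*$ tends to that of $\pm H$ as $L\to\infty$, where $H_1\succ0\succ H_2$ and $H_0=0$. Up to the labeling of the parts, the Gaussian vector $g$ of a misplaced feature must then satisfy $|g^THg|\le\varepsilon\|g\|^2$ with $\varepsilon\to0$. The probability of this event tends to zero, so the law of large numbers gives the claim in Section 6.

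*Proof of Corollary 1.* A union of at least two groups is again an instance of the model. There are finitely many such unions, and their exceptional sets pull back to null sets of $\beta$. By Theorem 1 and a union bound, the runs on all of them succeed with limiting probability at least $1-cq^L$.

Both parts of a clean split have smaller intrinsic dimension than their union. By Proposition 2, the ratio of the summed scores to the parent score is polynomially small in $N$, so the split is accepted w.h.p.

For a single group with $D_s\ge2(n_0+n_s)$, almost surely every split has a part whose coefficient vectors span $\mathbb R^{n_0+n_s}$. That part is full on the group. By Proposition 2 the ratio is bounded below, so the split is rejected w.h.p. The recursion is therefore a binary tree whose $K$ leaves are the groups. □

## References

- A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.
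- Y. Chen, Q. Zhang and Y. Yang. Local spectral clustering for heterogeneous clustering structures. arXiv:2607.29147, 2026.
- J. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *IJCV* 29, 1998.
- D. Fasino and F. Tudisco. An algebraic analysis of the graph modularity. *SIAM J. Matrix Anal. Appl.* 35, 2014.
- R. Murray and A. Pickarski. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.
- M. Newman. Modularity and community structure in networks. *PNAS* 103, 2006.
- M. Penrose and J. Yukich. Limit theory for point processes in manifolds. *Ann. Appl. Probab.* 23, 2013.
- E. Peterfreund, O. Lindenbaum, Y. Kluger and B. Landa. Partition first, embed later: Laplacian-based feature partitioning for refined embedding and visualization of high-dimensional data. *ICML*, PMLR 267, 2025. Our description and numbering follow the appendix of the anonymized manuscript.
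- R. T. Rockafellar. *Convex Analysis.* Princeton, 1970.
- K. Rose, E. Gurewitz and G. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65, 1990.
- P. Wang, H. Liu, A. M.-C. So and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, PMLR 162, 2022.
- Y. Wu and H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* 4, 2021.
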